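\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ev}{\mathsf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Quantum Tsallis Entropy Estimation: Tight Bounds at Every Confidence Level and the Exact High-Precision Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of estimating an entropy depends on the alphabet size $n$, the additive error $\varepsilon$ and the failure probability $\delta$. For the $q$-Tsallis entropy with $0<q<1$ under purified quantum query access, we determine this cost up to constant factors, jointly in all three parameters. Write $L=\ln(1/\delta)$. The query complexity is $\Theta\big((n/\varepsilon)^{\frac1{2q}}(\sqrt L+L/\sqrt n)\big)$ when $0<q\le\frac12$, and $\Theta\big((n/\varepsilon)^{\frac1{2q}}\sqrt L+n^{1-q}L/\varepsilon\big)$ when $\frac12<q<1$. Thus the overhead for high confidence can be quadratically smaller than that of repetition. The special case of constant $\delta$ closes the $\sqrt n$ gap left by Gao, Xiong and Li (2026). When $\frac12<q<1$ and $\delta$ is fixed, we also find the exact leading constant throughout the regime in which the second term dominates.
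\end{abstract}

\section{Introduction}

A basic question in statistics is how much access to an unknown distribution $P=(p_1,\ldots,p_n)$ is needed to learn its entropy. We consider the Tsallis entropy~\cite{Tsa88} of order $0<q<1$,
\[
\mathrm H_q^{\mathrm{Tsa}}(P)=\frac{F_q(P)-1}{1-q},\qquad F_q(P)=\sum_{i=1}^np_i^q,
\]
and algorithms that can run a quantum circuit for $P$ forwards and backwards.

For additive error $\varepsilon$, two quantities govern the problem:
\begin{equation}\label{eq:MA}
M=\Big(\frac n\varepsilon\Big)^{\frac1{2q}},\qquad A=\frac{n^{1-q}}{\varepsilon}.
\end{equation}
The first comes from the singularity of $x^q$ at zero, since $n$ amplitudes of size $1/M$ contribute $\varepsilon$ to $F_q$. The second measures the sensitivity of $F_q$ to probabilities of order $1/n$.

Chen et al.~\cite{CGLWW26} derived the lower bounds $\widetilde\Omega(M)$ for $q\le\frac12$ and $\widetilde\Omega(M+A)$ for $q>\frac12$ from the classical bounds of~\cite{JVHW15}. For $q\le\frac12$, algorithms with $\widetilde O(M)$ queries were given by Gao, Xiong and Li~\cite{GXL26} and by Xiong et al.~\cite{XGWL26}. For $q>\frac12$, the best upper bounds are $\widetilde O(\sqrt n\,M+A)$~\cite{GXL26} and $\widetilde O(\sqrt n\,A)$~\cite{GXL26,XGWL26}.

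These results concern a constant failure probability $\delta$. Taking a median of repetitions gives smaller $\delta$ at the price of a factor $\log(1/\delta)$. Liu and Wang~\cite{LW26} proved the lower bound $\Omega(\log(1/\delta)/\varepsilon)$, which shows that repetition is essentially optimal for orders $q\ge\frac32$. They asked which estimation problems admit something better. We study the following question.
\begin{center}
\emph{What is the optimal cost of Tsallis entropy estimation for $0<q<1$,\\ as a joint function of $n$, $\varepsilon$ and $\delta$?}
\end{center}
We answer it up to constant factors in general, and up to a factor $1+o(1)$ at high precision when $q>\frac12$ and $\delta$ is fixed.

\subsection{Main results}

As in~\cite{GXL26}, the input is a unitary $U_P$ with
\begin{equation}\label{eq:oracle}
U_P\ket0_{\mathsf G}\ket0_{\mathsf I}=\sum_{i=1}^n\sqrt{p_i}\ket{\phi_i}_{\mathsf G}\ket i_{\mathsf I},
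\end{equation}
where the unit vectors $\ket{\phi_i}$ are unknown. A query is one use of $U_P$ or $U_P^\dagger$, possibly controlled. Let $Q_q(n,\varepsilon,\delta)$ be the least worst-case number of queries of an algorithm that, for every such oracle, estimates $\mathrm H_q^{\mathrm{Tsa}}(P)$ within $\varepsilon$ with probability at least $1-\delta$. We always take $n\ge2$ and $0<\delta\le\frac13$, and we write $L=\ln(1/\delta)$.

\paragraph{Tight bounds at every confidence level.}
The entropy lies in an interval of length $\Theta(n^{1-q})$. Up to a constant, our first theorem therefore covers all nontrivial values of $\varepsilon$.

\begin{theorem}[Query complexity for $0<q<1$]\label{thm:main}
For each $0<q<1$ there is $\varepsilon_0>0$ such that, for all $n\ge2$, $0<\varepsilon\le\varepsilon_0n^{1-q}$ and $0<\delta\le\frac13$,
\[
Q_q(n,\varepsilon,\delta)=
\begin{cases}
\displaystyle\Theta\left(\Big(\frac n\varepsilon\Big)^{\frac1{2q}}\Big(\sqrt L+\frac L{\sqrt n}\Big)\right),&0<q\le\frac12,\\[12pt]
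\displaystyle\Theta\left(\Big(\frac n\varepsilon\Big)^{\frac1{2q}}\sqrt L+\frac{n^{1-q}}\varepsilon L\right),&\frac12<q<1.
\end{cases}
\]
The constants depend only on $q$. The upper bounds hold for all $0<\varepsilon\le n^{1-q}$.
\end{theorem}

For example, when $q\le\frac12$, lowering the failure probability from $\frac13$ to $e^{-n}$ costs a factor $\sqrt n$, whereas repetition costs a factor $n$. At constant $\delta$, the theorem removes the factor $\sqrt n$ from the bound of~\cite{GXL26} for $q>\frac12$. It also removes all logarithmic factors from the upper and lower bounds in both regimes.

\paragraph{The exact constant at high precision.}
Let $\mathcal C(c)$ be the supremum of $\int_{-c}^c|f|^2$ over unit vectors $f\in L^2(\R)$ whose Fourier transform is supported in $[-1,1]$. This is the top prolate spheroidal concentration eigenvalue. Define $c_\delta$ by $\mathcal C(c_\delta)=1-\delta$. For $q>\frac12$, put
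\[
\sigma_{q,n}=\max_P\sqrt{F_{2q-1}(P)-F_q(P)^2},
\]
where the maximum is over distributions on $[n]$.

\begin{theorem}[Leading constant for $\frac12<q<1$]\label{thm:sharp}
Fix $\frac12<q<1$ and $0<\delta\le\frac13$. Along every sequence of pairs $(n,\varepsilon)$ with $M=o(A)$,
\[
Q_q(n,\varepsilon,\delta)=(1+o(1))\,\frac{2q\,c_\delta\,\sigma_{q,n}}{(1-q)\varepsilon}.
\]
If also $n\to\infty$, this equals
\[
(1+o(1))\,c_\delta\,\frac{\sqrt{2q}}{1-q}\Big(1-\frac1{2q}\Big)^{q-\frac12}\,\frac{n^{1-q}}\varepsilon .
\]
\end{theorem}

The hypothesis $M=o(A)$ cannot be relaxed to $M=O(A)$, because Theorem~\ref{thm:main} gives $Q_q=\Omega(M)$. Table~\ref{tab:bounds} sets the results beside earlier work.

\begin{table}[htbp]
\caption{Query bounds, with $M$ and $A$ as in \eqref{eq:MA}. Earlier upper bounds are amplified by repetition.}
\label{tab:bounds}
\centering
\renewcommand{\arraystretch}{1.45}
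\begin{tabular}{llll}
\hline
&&Earlier results&This work\\
\hline
$0<q\le\frac12$&Upper&$\widetilde O(M)\cdot L$ \cite{GXL26,XGWL26}&$O(M\sqrt L+ML/\sqrt n)$\\
&Lower&$\widetilde\Omega(M)$ \cite{CGLWW26,XGWL26}, $\Omega(L/\varepsilon)$ \cite{LW26}&$\Omega(M\sqrt L+ML/\sqrt n)$\\
\hline
$\frac12<q<1$&Upper&$\widetilde O(\min\{\sqrt nM+A,\sqrt nA\})\cdot L$ \cite{GXL26,XGWL26}&$O(M\sqrt L+AL)$\\
&Lower&$\widetilde\Omega(M+A)$ \cite{CGLWW26}, $\Omega(L/\varepsilon)$ \cite{LW26}&$\Omega(M\sqrt L+AL)$\\
\hline
\end{tabular}
\end{table}

\subsection{Techniques overview}

We view $F_q$ as the function $\sum_i|z_i|^{2q}$ of the amplitudes $z_i=\pm\sqrt{p_i}$.

\subsubsection{Proof techniques for the upper bounds}

\paragraph{From linear to nonlinear phases.}
About $\|\xi\|_2$ queries suffice to apply the phase $e^{\ii\xi\cdot z}$, with fixed random signs in $z$. Linear phases of this kind were used for tomography in~\cite{vACGN23}, and phases linear in $P$ were used in~\cite{vA21}. We handle the unknown states $\ket{\phi_i}$ by giving each label its own storage register.

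Next we approximate $|z|^{2q}$ by a sum of cosines and attach a harmonic oscillator to each label and frequency. A linear phase rotates all the oscillators at once. The commutator of a rotated displacement with an unrotated one is a scalar phase proportional to the cosine of the rotation angle. Two linear phases thus produce a phase proportional to the entire cosine sum. Such geometric phases are familiar from ion-trap gates~\cite{SM00} and metrology~\cite{ZYC20}. Adding up phases from many registers is also the idea behind parallel amplitude estimation~\cite{OWY25}.

\paragraph{Why confidence costs only $\sqrt L$.}
High confidence requires a phase $L$ times larger, and hence $L$ times as many oscillator excitations. These are spread over the labels, so the fluctuation of $\xi$ grows only by $\sqrt L$ in Euclidean norm. The obstacle is that excitation numbers have Poisson tails, which are too heavy for failure probability $e^{-L}$. We therefore cap the number of excitations on which the rotation acts. The phase is then inexact, with an error that may be much larger than $\delta$. However, the error is analytic in the control variable of phase estimation, and a contour shift gives exponential tails for the estimate.

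\subsubsection{Proof techniques for the lower bounds}

The terms linear in $L$ follow from the Remez inequality, by the method of~\cite{MdW23,LW26}. For the term $M\sqrt L$, we split the labels into $\Theta(L)$ groups and draw each group from one of two priors. The priors agree on all low-frequency functions, a version of the moment matching in~\cite{LNS99,JVHW15}. The acceptance probability is then a low-degree polynomial in the mixing probability, as in Zhandry's method~\cite{Zha12}. A Chebyshev bound, used as in~\cite{BCWZ99}, forces this degree to be $\Omega(L)$.

\subsubsection{Proof techniques for the exact constant}

Following~\cite{GXL26,CW26}, we use pilot estimates to split off a linear part of $F_q$. In those works the pilot must be accurate enough to make the remainder negligible. We estimate the remainder with our cosine algorithm, so it only needs a small gradient, and $O(n)$ samples suffice for the pilot. For the linear part we combine the unitary of Kothari and O'Donnell~\cite{KO23} with the prolate window for phase estimation~\cite{IH09}.

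\subsection{Related work}

Quantum algorithms for Shannon, R\'enyi and Tsallis entropies appear in~\cite{LiWu19,GL20,WZL24,CGLWW26,XGWL26}. Recent query bounds for entropies of quantum states are given in~\cite{HLZWZ26,XGWL26}. Kayal et al.~\cite{KMSS26} develop moment-matching lower bounds for quantum queries at constant error. A $\sqrt{\log(1/\delta)}$ dependence is known for quantum search~\cite{BCWZ99} and for classical identity testing~\cite{DGPP18}.

\section{Preliminaries}

\subsection{Notations}

Put $r=2q$ and $\eta=(1-q)\varepsilon$, so that the task is to estimate $F_q$ within $\eta$. Note that
\begin{equation}\label{eq:relation}
M=\sqrt n\,A^{1/r}.
\end{equation}
Unmarked norms are Euclidean or operator norms. The product $u\cdot v=\sum_ku_kv_k$ is bilinear, also for complex vectors. For $x\in\R^n$, the mean and variance of $x_i$ under $i\sim P$ are $\E_Px$ and $\Var_Px$. The Fourier transform is $\widehat w(x)=(2\pi)^{-1/2}\int w(t)e^{-\ii xt}dt$. Implicit constants may depend on $q$.

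For convenience, we describe algorithms with infinite-dimensional work registers and real outputs. This gives no extra power. For a fixed dimension of $\mathsf G$, the state at each step is a polynomial in the entries of $U_P$ and their conjugates, so it lies in a finite-dimensional subspace independent of the oracle. Rounding the output to a fine finite grid changes $\varepsilon$ by a factor arbitrarily close to one.

\subsection{Quantum subroutines}

\begin{lemma}[Hamiltonian simulation~\cite{LC19,GSLW19}]\label{lem:sim}
Let $V$ be a unitary whose block $H=(\bra0\otimes I)V(\ket0\otimes I)$ is Hermitian. For $t\in\R$ and $0<\gamma<\frac12$, there is a circuit, specified by $t$ and $\gamma$, that makes $O(|t|+\log(1/\gamma))$ controlled uses of $V^{\pm1}$ and maps each unit vector $\ket0\ket v$ to within $\gamma$ of $\ket0e^{\ii tH}\ket v$.
\end{lemma}

\begin{lemma}[Amplitude estimation~\cite{BHMT02}]\label{lem:ae}
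For known $x\in[-K,K]^n$, $0<\epsilon\le K$ and $0<\gamma<\frac12$, the mean $\E_Px$ can be estimated within $\epsilon$ with failure probability $\gamma$ using $O((K/\epsilon)\log(1/\gamma))$ queries.
\end{lemma}

We also use standard facts about coherent states. A system of $d$ oscillators has the orthonormal basis $\ket\nu$, $\nu\in\mathbb Z_{\ge0}^d$, and the number operator $N\ket\nu=(\sum_k\nu_k)\ket\nu$. For $u\in\mathbb C^d$, let
\[
\ev(u)=\sum_\nu\prod_k\frac{u_k^{\nu_k}}{\sqrt{\nu_k!}}\ket\nu,\qquad\text{so that}\qquad\langle\ev(u),\ev(v)\rangle=e^{\bar u\cdot v}.
\]
In the \emph{coherent state} $e^{-\|u\|^2/2}\ev(u)$, the $\nu_k$ are independent Poisson variables with means $|u_k|^2$. The \emph{displacement} $W(v)$ is the unitary determined by
\begin{equation}\label{eq:weyl}
W(v)\ev(u)=e^{-\|v\|^2/2-\bar v\cdot u}\,\ev(u+v).
\end{equation}

\subsection{Analytic tools}

\begin{lemma}[Remez and Chebyshev inequalities, {\cite[Section 5.1]{BE95}}]\label{lem:remez}
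\leavevmode
\begin{enumerate}
\item If $a$ is a real trigonometric polynomial of degree at most $d$, and $E\subseteq[-\pi,\pi)$ has measure $|E|\le\pi/2$, then $\sup|a|\le e^{4d|E|}\sup_{[-\pi,\pi)\setminus E}|a|$.
\item If $a$ is a real polynomial of degree at most $d$ and $0<\gamma<1$, then $|a(0)|\le(4/\gamma)^d\max_{[1-\gamma,1]}|a|$.
\end{enumerate}
\end{lemma}

The function $\mathcal C$ is a continuous increasing bijection from $(0,\infty)$ to $(0,1)$~\cite{SP61}. Hence $c_\delta$ is well defined and continuous in $\delta$. Finally, for $0<r<2$ a change of variable gives
\begin{equation}\label{eq:levy}
|z|^r=a_r\int_0^\infty\frac{1-\cos\omega z}{\omega^{1+r}}\,d\omega,\qquad
\frac1{a_r}=\int_0^\infty\frac{1-\cos u}{u^{1+r}}\,du .
\end{equation}

\section{Two-call estimation of cosine sums}\label{sec:cos}

An \emph{$(\Omega,b)$-cosine sum} is a real function $\sum_{k=1}^dc_k\cos(\omega_kz)$ with $|\omega_k|\le\Omega$ and $\sum_k|c_k|\le b$. Both of our estimators rest on the following theorem.

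\begin{theorem}[Estimation of cosine sums]\label{thm:cos}
For $i\in[n]$, let $g_i=\sum_{j=1}^Jg_{ij}$, where $g_{ij}$ is a known $(\Omega_j,b_j)$-cosine sum. Suppose that $\sum_ig_i'(\sqrt{p_i})^2\le\Gamma^2$ for a known $\Gamma$. For any $\eta>0$, the sum $G=\sum_ig_i(\sqrt{p_i})$ can be estimated within $\eta$ with probability at least $1-\delta$ using
\[
O\Bigg(L+\frac{\Gamma L}\eta+\sqrt L\sum_{j=1}^Jj\,\Omega_j\sqrt{1+\frac{(n+L)b_j}\eta}\Bigg)
\]
queries. The implicit constant is absolute.
\end{theorem}

\subsection{Linear phases from purified access}

\begin{definition}[Phase algorithm]
A phase algorithm of radius $T$ acts on a space with an orthogonal decomposition $I=\sum_\xi\Pi_\xi$, indexed by countably many $\xi\in\R^n$ with $\|\xi\|\le T$. It accesses its input $z\in\R^n$ through calls to $O_z^{\pm1}$, where $O_z=\sum_\xi e^{\ii\xi\cdot z}\Pi_\xi$.
\end{definition}

\begin{lemma}[Simulation of linear phases]\label{lem:phase}
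Consider a two-call phase algorithm of radius $T$, run on $z_i=s_i\sqrt{p_i}$ with $s\in\{\pm1\}^n$ uniformly random. Its output can be sampled to total variation error $\gamma<\frac12$ using $O(T+\log(1/\gamma))$ queries.
\end{lemma}

\begin{proof}
Add a new basis vector $\ket\perp$ to $\mathsf G$ and a new label $*$ to $\mathsf I$. Take $n$ further copies $\mathsf G_1,\ldots,\mathsf G_n$ of the enlarged register $\mathsf G$, each initialized to $\ket\perp$. On $\mathsf G_i$ define
\[
H_i=\sqrt{p_i}\,\big(\ket{\phi_i}\bra\perp+\ket\perp\bra{\phi_i}\big).
\]
Given $\xi$, put $u=\xi/T$ and $\ket u=\sum_iu_i\ket i+\sqrt{1-\|u\|^2}\ket*$. Let $V_\xi$ be the following circuit. It applies $U_P$ to $\mathsf{GI}$. It then swaps $\mathsf G$ with $\mathsf G_i$ if $\mathsf I$ holds $i$. Finally, it applies a known unitary on $\mathsf{GI}$ that sends $\ket\perp\ket u$ to $\ket{00}$. By \eqref{eq:oracle},
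\[
\bra{00}V_\xi\ket{00}=\sum_iu_i\sqrt{p_i}\,\big(\ket{\phi_i}\bra\perp\big)_{\mathsf G_i}.
\]
Selecting between $V_\xi$ and $V_\xi^\dagger$ with a qubit in the state $\ket+$ gives a two-query unitary with block $\frac1{2T}\sum_i\xi_iH_i$. All of this can be controlled on $\xi$. Lemma~\ref{lem:sim} therefore implements $\sum_\xi\Pi_\xi\otimes\exp(\pm\ii\sum_i\xi_iH_i)$ to error $\gamma/2$ at the stated cost. We use these operators for the two calls.

The vectors $(\ket\perp+s_i\ket{\phi_i})/\sqrt2$, for $s_i=\pm1$, are orthonormal eigenvectors of $H_i$ with eigenvalues $s_i\sqrt{p_i}$. The state $\ket\perp^{\otimes n}$ is the uniform superposition of their tensor products. On the branch $s$ the two operators act as $O_z^{\pm1}$, and no other step touches $\mathsf G_1,\ldots,\mathsf G_n$. The output is thus the claimed mixture.
\end{proof}

\subsection{Main algorithm}

Set
\begin{gather*}
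\ell=\lceil L\rceil+2,\qquad\Lambda=\frac{8\ell}\eta,\qquad\kappa=\frac\ell{n+\ell},\qquad\mu_j=\Lambda b_j,\\
B_j=j+3+\Big\lceil\frac{e^8\mu_j}\kappa\Big\rceil,\qquad
T=\Lambda\Gamma+4\sum_{j=1}^J\Omega_j\sqrt{B_j(4\ell+j)} .
\end{gather*}
Then $\ell\ge4$, $B_j\ge4$ and $n\kappa\le\ell$.

Each pair $(i,j)$ gets a \emph{block} of oscillators. First split every term of $g_{ij}$ into two equal halves with frequencies $\omega$ and $-\omega$. Write the result as $\sum_kc_k\cos(\omega_kz)$, and take one oscillator for each $k$. Put
\[
\alpha_k=\sqrt{\Lambda|c_k|/2},\qquad\beta_k=\sgn(c_k)\alpha_k .
\]
These vectors satisfy
\begin{equation}\label{eq:ab}
2\alpha_k\beta_k=\Lambda c_k,\qquad\|\alpha\|^2=\|\beta\|^2\le\mu_j,\qquad\sum_k\omega_k\alpha_k^2=0 .
\end{equation}
On the block define the diagonal operator
\[
X_{ij}\ket\nu=(\omega\cdot\nu)\,\one\Big[\sum\nolimits_k\nu_k\le B_j\Big]\ket\nu .
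\]
A joint basis state of all blocks determines the vector $\xi$ with $\xi_i=\sum_jX_{ij}$. We assign that state the index $\xi$ if $\|\xi\|\le T$, and the index $0$ otherwise. This defines $O_z$. Algorithm~\ref{alg:cos} is the resulting phase algorithm.

\begin{algorithm}[htbp]
\caption{Two-call estimation of a cosine sum}\label{alg:cos}
\begin{algorithmic}[1]
\REQUIRE The functions $g_{ij}$, the numbers $\Gamma,\eta,\delta$, and access to $O_z$.
\ENSURE An estimate of $\sum_ig_i(z_i)$.
\STATE Prepare a pointer register $L^2(\R)$ in the unit vector $w(\lambda)=C_\ell(1-\lambda^2)^\ell\,\one[|\lambda|\le1]$.
\STATE Prepare each block in $\ev(0)$. Controlled on $\lambda$, apply $W(-\ii\lambda\beta)$ to each block.
\STATE Call $O_z^{-1}$.
\STATE Apply $W(\alpha)$ to each block.
\STATE Call $O_z$.
\STATE Controlled on $\lambda$, apply $W(\ii\lambda\beta)$ to each block.
\STATE Fourier transform the pointer and measure it, obtaining $y\in\R$.
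\RETURN $y/\Lambda$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of one block}

We first study the \emph{unrestricted} algorithm, in which the index is $\xi$ even when $\|\xi\|>T$. For fixed $\lambda$, it acts on each block separately. Fix a block, drop its subscripts, write $z$ for $z_i$, and let $R=e^{\ii zX}$.

\begin{lemma}[Analytic phase error]\label{lem:analytic}
The vector-valued function
\[
\Phi(\lambda)=e^{-\ii\lambda\Lambda g(z)}\,W(\ii\lambda\beta)\,R\,W(\alpha)\,R^{-1}\,W(-\ii\lambda\beta)\,\ev(0),\qquad\lambda\in\R,
\]
extends to an entire function. For complex $|\lambda|\le1$, it satisfies $\|\Phi(\lambda)\|\le1+8\kappa e^{-B}$.
\end{lemma}

\begin{proof}
Let $t=e^2\kappa^{-1/4}>7$. The choice of $B$ gives
\begin{equation}\label{eq:t}
t^4\mu\le B,\qquad t^{-B}\le\kappa e^{-2B}.
\end{equation}
Expanding $1/(v-1)$ in powers of $1/v$ shows that
\begin{equation}\label{eq:cauchy}
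\one[N>B]\,\ev(u)=\frac1{2\pi\ii}\oint_{|v|=t}\frac{\ev(vu)}{v^{B+1}(v-1)}\,dv .
\end{equation}
The scalar measure in this integral has total variation at most $t^{-B}$.

Let $\rho=\operatorname{diag}(e^{\ii\omega_kz})$, and let $R_0$ be the unitary with $R_0\ev(u)=\ev(\rho u)$. Then
\begin{equation}\label{eq:R}
R^{\pm1}=R_0^{\pm1}+(I-R_0^{\pm1})\one[N>B].
\end{equation}
Consequently,
\begin{equation}\label{eq:mixture}
R^{\pm1}\ev(u)=\ev(\rho^{\pm1}u)+\int\ev(Su)\,d\zeta_\pm(S).
\end{equation}
Here $\zeta_\pm$ is a complex measure on matrices of norm $t$. It does not depend on $u$, and its total variation is at most $2t^{-B}$.

In the definition of $\Phi$, replace $R^{-1}$ by $\ev(u)\mapsto\ev(S_1u)$ and $R$ by $\ev(u)\mapsto\ev(S_2u)$. With $u_1=-\ii\lambda S_1\beta$ and $u_2=S_2(\alpha+u_1)$, formula \eqref{eq:weyl} gives the result
\[
\Phi_{S_1,S_2}(\lambda)=\exp\Big(-\ii\lambda\Lambda g(z)-\lambda^2\|\beta\|^2-\tfrac12\|\alpha\|^2-\alpha\cdot u_1+\ii\lambda\beta\cdot u_2\Big)\,\ev(u_2+\ii\lambda\beta),
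\]
which is entire in $\lambda$. For $(S_1,S_2)=(\rho^{-1},\rho)$ we have $u_2=\rho\alpha-\ii\lambda\beta$. Moreover, $\alpha\cdot\rho^{-1}\beta+\beta\cdot\rho\alpha=\Lambda g(z)$ by \eqref{eq:ab}. Hence
\[
\Phi_{\rho^{-1},\rho}(\lambda)=e^{-\|\alpha\|^2/2}\ev(\rho\alpha),
\]
a unit vector independent of $\lambda$.

Now let $\|S_1\|,\|S_2\|\le t$ and $|\lambda|\le1$. Then $\|u_1\|\le t\sqrt\mu$, $\|u_2\|\le t(t+1)\sqrt\mu$ and $|\Lambda g(z)|\le\mu$. Therefore
\[
\ln\|\Phi_{S_1,S_2}(\lambda)\|\le\mu\Big(1+(t+1)^2+\tfrac12(t^2+t+1)^2\Big)\le t^4\mu\le B .
\]
By \eqref{eq:mixture}, $\Phi-\Phi_{\rho^{-1},\rho}$ is an integral of such functions against a fixed measure of total variation at most $4t^{-B}+4t^{-2B}\le8t^{-B}$. The lemma now follows from \eqref{eq:t}.
\end{proof}

The next lemma shows that the cap gives Gaussian tails. The factor $\kappa$ in its conclusion allows us to sum over the $n$ labels.

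\begin{lemma}[Concentration in a block]\label{lem:conc}
Fix $\lambda\in[-1,1]$. Measure $X$ just before the first or just before the second call, and let $m=0$ or $m=\lambda\Lambda g'(z)$, respectively. Then
\[
Z=\frac{(X-m)^2}{16\,\Omega^2B}\qquad\text{satisfies}\qquad\E e^Z\le1+2\kappa .
\]
\end{lemma}

\begin{proof}
With $R_0$ in place of $R$, the two states are, up to a phase, coherent states with parameters $u=-\ii\lambda\beta$ and $u=\alpha-\ii\lambda\rho^{-1}\beta$. In the second case,
\[
|u_k|^2=(1+\lambda^2)\alpha_k^2-\lambda\Lambda c_k\sin(\omega_kz).
\]
So in both cases \eqref{eq:ab} gives $\sum_k\omega_k|u_k|^2=m$ and $\|u\|^2\le4\mu\le\kappa B$. Thus $|m|\le\Omega B$. Since also $|X|\le\Omega B$, we always have $Z\le B/4$.

By \eqref{eq:t} and \eqref{eq:cauchy}, the part of either coherent state with $N>B$ has norm at most $t^{-B}e^{2t^2\mu}\le\kappa e^{-B}$. By \eqref{eq:R}, the true state is then within $2\kappa e^{-B}$ of the coherent one. In the coherent state, define
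\[
Y=\frac{\omega\cdot\nu-m}\Omega,\qquad Z_0=\frac{Y^2}{16B}\one[N\le B]\le\frac B4 .
\]
Since $Z=Z_0$ when $N\le B$, we obtain
\begin{equation}\label{eq:Z0}
\E e^Z\le\E e^{Z_0}+5\kappa e^{-B}e^{B/4}\le\E e^{Z_0}+\kappa/4 .
\end{equation}

The Poisson law gives $\E Y^2\le\kappa B$. Using $e^x-1-x\le x^2$ for $|x|\le1$, it also gives $\E e^{\theta Y}\le e^{\kappa B\theta^2}$ for $|\theta|\le1$. For $0<v\le B/4$, take $\theta=2\sqrt{v/B}$ and apply Markov's inequality to $\cosh(\theta Y)-1$:
\[
\Pr[Z_0>v]\le\Pr\big[|Y|\ge4\sqrt{Bv}\big]\le\frac{e^{4\kappa v}-1}{\cosh(8v)-1}\le\frac{2\kappa}{e^{4v}-1}.
\]
The last step uses $e^{4\kappa v}-1\le\kappa(e^{4v}-1)$ and $\cosh(8v)-1\ge(e^{4v}-1)^2/2$. Hence
\[
\E e^{Z_0}=1+\E Z_0+\int_0^{B/4}(e^v-1)\Pr[Z_0>v]\,dv\le1+\frac\kappa{16}+2\kappa\int_0^\infty e^{-3v}dv\le1+\kappa .
\]
Together with \eqref{eq:Z0}, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cos}}

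\begin{proof}
Fix any signs in $z_i=\pm\sqrt{p_i}$. Each $g_i$ is even, so $\sum_ig_i(z_i)=G$ and $\sum_ig_i'(z_i)^2\le\Gamma^2$.

\paragraph{Estimation error.}
Before the Fourier transform, the state of the unrestricted algorithm is $w(\lambda)e^{\ii\lambda\Lambda G}\Psi(\lambda)$, where $\Psi=\bigotimes_{i,j}\Phi_{ij}$. By Lemma~\ref{lem:analytic}, $\Psi$ is entire, and on the unit disc
\[
\|\Psi(\lambda)\|\le\exp\Big(8n\kappa\sum_{j\ge1}e^{-j-3}\Big)\le e^\ell .
\]
The deviation $x=y-\Lambda G$ has density $\|a(x)\|^2$, where
\[
a(x)=\frac{C_\ell}{\sqrt{2\pi}}\int_{-1}^1(1-\lambda^2)^\ell e^{-\ii\lambda x}\Psi(\lambda)\,d\lambda .
\]
Integrating $(1-\lambda^2)^{2\ell}\ge1-2\ell\lambda^2$ over $|\lambda|\le(2\ell)^{-1/2}$ shows that $C_\ell^2\le2\sqrt\ell$.

Move the contour to the half of the unit circle on which $x\operatorname{Im}\lambda\le0$. With $s=|\operatorname{Im}\lambda|$, we have there $|1-\lambda^2|=2s$ and $|e^{-\ii\lambda x}|=e^{-|x|s}$. Since $(2s)^\ell e^{-|x|s}\le(2\ell/(e|x|))^\ell$ for all $s\ge0$,
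\[
\|a(x)\|^2\le\pi\sqrt\ell\,\Big(\frac{2\ell}{|x|}\Big)^{2\ell}.
\]
It follows that
\[
\Pr\big[|y/\Lambda-G|>\eta\big]=\Pr[|x|>8\ell]\le2\pi\sqrt\ell\,\frac{8\ell}{2\ell-1}\,16^{-\ell}\le e^{-\ell}.
\]

\paragraph{Restricting the radius.}
Consider the unrestricted state just before either call. Given $\lambda$, the blocks are independent. By Lemma~\ref{lem:conc} and Markov's inequality,
\[
\Pr\Big[\sum_i(X_{ij}-m_{ij})^2>16\,\Omega_j^2B_j(4\ell+j)\Big]\le e^{2n\kappa-4\ell-j}\le e^{-2\ell-j}.
\]
The vector $(\sum_jm_{ij})_{i}$ has norm at most $\Lambda\Gamma$. A union bound over $j$ and the triangle inequality now give $\Pr[\|\xi\|>T]\le e^{-2\ell}$. Thus restricting one call changes its action on this state by at most $2e^{-\ell}$ in norm. The output distributions of the restricted and unrestricted algorithms therefore differ by at most $4e^{-\ell}$.

\paragraph{Success probability and query complexity.}
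Apply Lemma~\ref{lem:phase} with $\gamma=e^{-\ell}$. The total failure probability is at most $6e^{-\ell}<\delta$, and the number of queries is $O(T+\ell)$. Since $\mu_j/\kappa=8(n+\ell)b_j/\eta$, we have
\[
B_j(4\ell+j)=O\Big(j^2L\Big(1+\frac{(n+L)b_j}\eta\Big)\Big).
\]
Substituting this into the definition of $T$ gives the stated bound.
\end{proof}

\section{An optimal estimator for $0<q<1$}\label{sec:upper}

We now prove the upper bounds in Theorem~\ref{thm:main}, in the following form.

\begin{theorem}[Upper bound]\label{thm:upper}
For $0<q<1$ and $0<\varepsilon\le n^{1-q}$,
\[
Q_q(n,\varepsilon,\delta)=O\big(M\sqrt L+L\max\{A,A^{1/r}\}\big).
\]
\end{theorem}

Since $A\ge1$, equation \eqref{eq:relation} shows that the maximum equals $M/\sqrt n$ for $q\le\frac12$ and $A$ for $q>\frac12$.

\subsection{A cosine approximation with controlled derivative}

\begin{lemma}\label{lem:approx}
For $0<r<2$ there is $C=C(r)$ with the following property. For every $\Omega>0$ there are a constant $g_0$ and a finite sum $g=\sum_{j=1}^Jg^{(j)}$, where $g^{(j)}$ is a $(2^{1-j}\Omega,\,C2^{jr}\Omega^{-r})$-cosine sum, such that for $z\in[0,1]$,
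\[
|g_0+g(z)-z^r|\le C\Omega^{-r}\qquad\text{and}\qquad
\begin{cases}
|g'(z)|\le C\Omega^{1-r}&\text{if }r\le1,\\
|g'(z)-rz^{r-1}|\le C\Omega^{1-r}&\text{if }r>1.
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $f(z)$ be the right side of the formula for $|z|^r$ in \eqref{eq:levy}, with the integral restricted to $\omega\le\Omega$. Then $0\le z^r-f(z)\le2a_r\Omega^{-r}/r$. Also $f'(0)=0$, and for $z>0$,
\[
f'(z)=a_rz^{r-1}S(\Omega z),\qquad S(y)=\int_0^yu^{-r}\sin u\,du .
\]
Clearly $|S(y)|\le y^{2-r}/(2-r)$. Integration by parts gives $S(\infty)=r/a_r$ and $|S(y)-S(\infty)|\le2y^{-r}$. Treating $y\le1$ and $y\ge1$ separately, we find $|S(y)|=O(y^{1-r})$ for $r\le1$, and $|S(y)-S(\infty)|=O(y^{1-r})$ for $r>1$. So $f'$ satisfies the required bounds.

Now discard the frequencies below $2^{-J}\Omega$. On each band $[2^{-j}\Omega,2^{1-j}\Omega]$ with $j\le J$, replace the measure $a_r\omega^{-1-r}d\omega$ by a finitely supported positive measure of the same mass. This mass is at most $a_r2^{jr}\Omega^{-r}/r$. For large $J$ and a fine discretization, the resulting function is arbitrarily close to $f$ in $C^1[0,1]$. It has the form $g_0+g$.
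\end{proof}

\subsection{Complete estimator and query complexity}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $g_0$ and $g$ from Lemma~\ref{lem:approx} with $\Omega=(2Cn/\eta)^{1/r}=\Theta(M)$. Use Theorem~\ref{thm:cos} to estimate $\sum_ig(\sqrt{p_i})$ within $\eta/2$, and add $ng_0$.

\paragraph{Error bound.}
The approximation error is at most $Cn\Omega^{-r}=\eta/2$. So the result is within $\eta$ of $F_q$ with probability at least $1-\delta$.

\paragraph{Query complexity.}
For $r>1$, concavity gives $\sum_ip_i^{r-1}\le n^{2-r}$. We may therefore take
\[
\Gamma=C\sqrt n\,\Omega^{1-r}+rn^{1-q}\one[r>1],\qquad\text{so that}\qquad
\frac\Gamma\eta=O\Big(\frac M{\sqrt n}+A\Big).
\]
Since $b_j=2^{jr}\eta/(2n)$, the last term in Theorem~\ref{thm:cos} is
\[
O\Big(\Omega\sqrt L\sqrt{1+L/n}\,\sum_{j\ge1}j\,2^{-(1-q)j}\Big)=O\Big(M\sqrt L+\frac{ML}{\sqrt n}\Big).
\]
Adding the terms and using \eqref{eq:relation} proves the theorem.
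\end{proof}

\section{Matching lower bounds}\label{sec:lower}

The next theorem completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}[Lower bound]\label{thm:lower}
For $0<q<1$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0n^{1-q}$,
\[
Q_q(n,\varepsilon,\delta)=\Omega\big(M\sqrt L+L\max\{A,A^{1/r}\}\big).
\]
\end{theorem}

Fix an estimator with $Q$ queries, and let $\widehat F$ be the estimate of $F_q$ that it yields. For a unit vector $z\in\R^n$, put
\[
\ket{\psi_z}=\ket1_{\mathsf G}\sum_iz_i\ket i_{\mathsf I},\qquad
U_z=I-\big(\ket{00}-\ket{\psi_z}\big)\big(\bra{00}-\bra{\psi_z}\big).
\]
The reflection $U_z$ is a valid oracle for $p_i=z_i^2$. Its entries have degree at most two in $z$. As in the polynomial method~\cite{BBCMW01}, the probability of any output event is therefore a real polynomial in $z$ of degree at most $4Q$.

\subsection{The terms linear in $L$}

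\begin{lemma}\label{lem:linear}
If $\varepsilon_0$ is small enough, then $Q=\Omega(L\max\{A,A^{1/r}\})$.
\end{lemma}

\begin{proof}
Let $z(\theta)=\big(\cos\theta,\frac{\sin\theta}{\sqrt{n-1}},\ldots,\frac{\sin\theta}{\sqrt{n-1}}\big)$ and $K=(n-1)^{1-q}\ge1$. The power sum is $F(\theta)=|\cos\theta|^r+K|\sin\theta|^r$. For a value $v$ of $F$, let
\[
E_v=\{\theta\in[-\pi,\pi):|F(\theta)-v|\le2\eta\}.
\]
The probability that $|\widehat F-v|\le\eta$ is a trigonometric polynomial of degree at most $4Q$. It is at least $1-\delta$ somewhere, and at most $\delta$ outside $E_v$. If $|E_v|\le\pi/2$, Lemma~\ref{lem:remez} gives
\begin{equation}\label{eq:Ev}
16Q|E_v|\ge\ln\frac{1-\delta}\delta\ge\frac L2 .
\end{equation}

If $x=\sin^2\theta\le\frac12$, then $F(\theta)-1\ge Kx^q-x\ge(1-2^{q-1})Kx^q$. Replacing such an $x$ by $1-x$ does not decrease $F$, since $K\ge1$. So for every $\theta$,
\[
F(\theta)-1\ge(1-2^{q-1})K\min\{|\sin\theta|,|\cos\theta|\}^r .
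\]
This shows that $|E_1|=O(A^{-1/r})$. It also shows that the range of $F$ is an interval of length $\Omega(K)$. Choose $\Omega(A)$ values in this interval at spacing $5\eta$. Their sets $E_v$ are disjoint, so one of them has measure $O(1/A)$. For small $\varepsilon_0$, both this set and $E_1$ have measure at most $\pi/2$, and \eqref{eq:Ev} proves the lemma.
\end{proof}

\subsection{The term $M\sqrt L$}

For $y\in\R^m$, define the unit vector
\[
\Exp(y)=\Big(\cos\|y\|,\ \frac{\sin\|y\|}{\|y\|}\,y\Big)\in\R^{m+1}.
\]

\begin{lemma}[Two priors]\label{lem:priors}
There are probability measures $\pi_0,\pi_1$ on $\R$, with all moments finite, that have the following properties.
\begin{enumerate}
\item The moments $v_b=\int|y|^rd\pi_b$ satisfy $v_1>v_0$.
\item For every $m\ge1$, $h>0$ and polynomial $f$ on $\R^{m+1}$ of degree less than $1/h$, the expectation of $f(\Exp(hY))$ is the same for $Y\sim\pi_0^{\otimes m}$ and $Y\sim\pi_1^{\otimes m}$.
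\end{enumerate}
\end{lemma}

\begin{proof}
Take a nonzero smooth $\chi\ge0$ with compact support in $(1,2)$. Let $\varphi(y)=-\int\chi(\omega)\cos(\omega y)\,d\omega$. This is a real Schwartz function, and $\int\varphi(y)e^{\ii\omega y}dy=-\pi\chi(|\omega|)$. In particular $\int\varphi=0$. Let $\pi_1$ and $\pi_0$ be the normalized positive and negative parts of $\varphi(y)dy$. The first property follows from \eqref{eq:levy}, which gives
\[
\int|y|^r\varphi(y)\,dy=\pi a_r\int\chi(\omega)\omega^{-1-r}d\omega>0 .
\]

The functions $\cos\sqrt u$ and $\sin\sqrt u/\sqrt u$ are entire and bounded in modulus by $e^{\sqrt{|u|}}$. Fix all coordinates of $y$ but one. As a function of that coordinate, $f(\Exp(hy))$ is entire of exponential type at most $h\deg f<1$, and it is bounded on $\R$. By the Paley--Wiener--Schwartz theorem, its Fourier transform is supported in $(-1,1)$. It therefore integrates to zero against $\varphi$. Changing the coordinates from $\pi_0$ to $\pi_1$ one at a time proves the second property.
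\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:linear}, it remains to show that $Q=\Omega(M\sqrt L)$. Choose $\gamma=\gamma(q)\in(0,\frac14)$ with $(1-3\gamma)(v_1-\gamma)\ge v_0+2\gamma$. Set
\[
k=\lceil2L/\gamma^2\rceil,\qquad m=\lfloor n/k\rfloor-1 .
\]
Let $m_0=m_0(q)\ge1$ be a large integer, fixed below. If $m<m_0$, then $n=O(L)$, and Lemma~\ref{lem:linear} gives $Q=\Omega(ML/\sqrt n)=\Omega(M\sqrt L)$. So assume $m\ge m_0$, which implies $mk\ge n/3$.

\paragraph{The random input.}
Define $h$ by $\gamma k^{1-q}mh^r=3\eta$. Then
\begin{equation}\label{eq:h}
\frac1h=\Omega\Big(\frac M{\sqrt k}\Big),\qquad
mh^2=\Big(\frac{3\eta}{\gamma(mk)^{1-q}}\Big)^{1/q}=O(\varepsilon_0^{1/q}).
\end{equation}
Given $s\in[0,1]$, let each of $k$ groups independently have type $1$ with probability $s$, and type $0$ otherwise. For a group $j$ of type $b$, draw $Y^{(j)}\sim\pi_b^{\otimes m}$. Use the oracle $U_z$ with
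\[
z=k^{-1/2}\big(\Exp(hY^{(1)}),\ldots,\Exp(hY^{(k)}),0,\ldots,0\big).
\]
Put $V_j=(\|\Exp(hY^{(j)})\|_r^r-1)/(mh^r)$ and $\bar V=\frac1k\sum_jV_j$. Then
\[
F_q=k^{1-q}+\frac{3\eta}\gamma\bar V .
\]
Let $a(s)$ be the probability, over the input and the algorithm, that $\widehat F\le k^{1-q}+\frac{3\eta}\gamma(v_0+\frac32\gamma)$.

\paragraph{Degree bound.}
A monomial in $z$ of degree at most $4Q$ factors over the groups. The expectation of each factor is affine in $s$. By Lemma~\ref{lem:priors}, it is constant unless that factor has degree at least $1/h$. Hence $a$ is a polynomial of degree at most $4Qh$.

\paragraph{Separation.}
For one group, write $S_r=\frac1m\sum_i|Y_i|^r$ and $S_2=\frac1m\sum_iY_i^2$. Both $|\cos x|^r$ and $|\sin x/x|^r$ lie in $[1-x^2,1]$, and every unit vector $u$ has $\|u\|_r^r\ge1$. Therefore
\begin{equation}\label{eq:V}
\max\big\{0,\ (1-mh^2S_2)S_r-h^{2-r}S_2\big\}\le V_j\le S_r .
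\end{equation}
Choose $m_0$ large and then $\varepsilon_0$ small. By \eqref{eq:h}, \eqref{eq:V} and the weak law of large numbers, we can ensure both of the following.
\begin{itemize}
\item At $s=0$, we have $\bar V\le v_0+\gamma$ with probability at least $\frac34$.
\item A group of type $1$ has $V_j\ge v_1-\gamma$ with probability at least $1-\gamma$.
\end{itemize}
The first gives $a(0)\ge\frac34(1-\delta)\ge\frac12$.

Now let $s\ge1-\gamma$. Each group independently has $V_j\ge v_1-\gamma$ with probability at least $1-2\gamma$. By Hoeffding's inequality, at least $(1-3\gamma)k$ groups do so, except with probability $e^{-2\gamma^2k}\le\delta^4$. Since all $V_j$ are nonnegative, this forces $\bar V\ge v_0+2\gamma$. Thus $0\le a(s)\le\delta+\delta^4\le\frac54\delta$.

\paragraph{Conclusion.}
The second part of Lemma~\ref{lem:remez} yields
\[
4Qh\ln\frac4\gamma\ge\ln\frac2{5\delta}\ge\frac L7 .
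\]
By \eqref{eq:h}, $Q=\Omega(ML/\sqrt k)=\Omega(M\sqrt L)$.
\end{proof}

\section{The exact constant for $\frac12<q<1$}\label{sec:sharp}

This section proves Theorem~\ref{thm:sharp}. Fix $q$ and $\delta$, write $\sigma=\sigma_{q,n}$, and assume $M=o(A)$. Since $\frac12<\frac1r<1$, equation \eqref{eq:relation} implies
\begin{equation}\label{eq:regime}
A\to\infty,\qquad\sqrt{nA}=o(A),\qquad n=o(A).
\end{equation}
We must show that $Q_q=(1+o(1))\,c_\delta r\sigma/\eta$. The second formula of the theorem then follows from the next lemma.

\begin{lemma}\label{lem:sigma}
We have $\sigma=\Theta(n^{1-q})$ for $n\ge2$, and $\sigma^2/n^{2-2q}\to\frac1{2q}(1-\frac1{2q})^{2q-1}$ as $n\to\infty$.
\end{lemma}

\begin{proof}
The quantity $F_{2q-1}-F_q^2$ is the variance of $p_i^{q-1}$ under $i\sim P$, so $\sigma>0$ for each $n\ge2$. Write $F_q=a^qn^{1-q}$ with $a\in(0,1]$. The power mean inequality gives $F_{2q-1}\le a^{2q-1}n^{2-2q}$. Hence $\sigma^2\le n^{2-2q}\max_aa^{2q-1}(1-a)$, and the maximum is at $a=1-\frac1{2q}$. For this $a$, the distribution $(1-a,\frac a{n-1},\ldots,\frac a{n-1})$ attains the bound asymptotically.
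\end{proof}

\subsection{Estimating the linear part}

The unitary in the following proof, and the form of its eigenvectors, are from~\cite{KO23}.

\begin{lemma}[Bounded mean estimation]\label{lem:mean}
Fix $K\ge1$ and $\delta\in(0,1)$. Let $x\in[-K,K]^n$ be known, with $\Var_Px\le1$. Then $\E_Px$ can be estimated within $\epsilon$ with probability at least $1-\delta$ using $(2c_\delta+o(1))/\epsilon$ queries as $\epsilon\to0$. The bound is uniform in $n$, $x$ and the oracle.
\end{lemma}

\begin{proof}
Fix any $c'>c>c_\delta$. Constants in this proof may depend on $K$.

\paragraph{Centering.}
By Lemma~\ref{lem:ae}, find $x_0\in[-K,K]$ within $\epsilon^{2/3}$ of $\E_Px$. Put $y_i=x_i-x_0$, $\mu=\E_Py$ and $s=\E_Py^2\le1+\mu^2$. Then find $\hat s$ within $\epsilon^{2/3}$ of $s$. These steps use $o(1/\epsilon)$ queries and succeed with probability $1-o(1)$.

\paragraph{An eigenvector.}
Let $\ket\psi=U_P\ket{00}$, let $Y$ multiply label $i$ by $y_i$, and set
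\[
V=(2\ket\psi\bra\psi-I)D,\qquad D=(I+\ii Y)(I-\ii Y)^{-1}.
\]
For small $\tau$, let $y_i'=(y_i-\tau)/(1+\tau y_i)$. Then $\E_Py'=\mu-\tau(1+s)+O(\tau^2)$. By the intermediate value theorem, $\E_Py'=0$ for some $\tau=\mu/(1+s)+O(\mu^2)$. Fix this $\tau$, let $Y'$ be the corresponding operator, and put
\[
\vartheta=2\arctan\tau=\frac{2\mu}{1+s}+O(\epsilon^{4/3}).
\]
Direct calculation gives $D(I-\ii Y')=e^{\ii\vartheta}(I+\ii Y')$. Since $Y'\ket\psi$ is orthogonal to $\ket\psi$, the vector $(I-\ii Y')\ket\psi$ is an eigenvector of $V$ with eigenvalue $e^{\ii\vartheta}$.

After normalization, $(I-\ii Y)\ket\psi$ is within $o(1)$ of this eigenvector. We prepare it by applying the contraction $(I-\ii Y)/\sqrt{1+4K^2}$ to $\ket\psi$ and postselecting. With probability $1-o(1)$, one of $\lceil\log(1/\epsilon)\rceil$ attempts succeeds.

\paragraph{Phase estimation.}
Since $\mathcal C(c)>1-\delta$, there is a continuous function $w$ on $[-1,1]$ of unit $L^2$ norm with $\int_{-c}^c|\widehat w|^2>1-\delta$. Let $d=\lceil c'/\epsilon\rceil$. Prepare a control state proportional to $\sum_{|k|\le d}w(k/d)\ket k$, and apply $V^k$.

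This takes $2d$ queries. Indeed, each of $d$ steps applies $V$, $V^{-1}$ or $I$ according to $k$. One controlled reflection about $\ket\psi$, preceded by a controlled $D$ and followed by a controlled $D^{-1}$, covers all three cases.

Measure the control in the Fourier basis, obtaining $\hat\vartheta\in[-\pi,\pi)$. On the exact eigenvector, convergence of Riemann sums shows that the density of $d(\hat\vartheta-\vartheta)$ tends to $|\widehat w|^2$ uniformly on $[-c,c]$. So for small $\epsilon$, with probability at least $1-\delta$, all earlier steps succeed and $|\hat\vartheta-\vartheta|\le c/d$. The output $x_0+(1+\hat s)\hat\vartheta/2$ then has error at most
\[
(1+o(1))\frac cd+O(\epsilon^{4/3})\le\epsilon .
\]
The total cost is $(2c'+o(1))/\epsilon$, and $c'>c_\delta$ was arbitrary.
\end{proof}

\subsection{Complete estimator and query complexity}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sharp}]
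Fix $0<\gamma<\delta/3$. The estimator has three steps, and each has a query budget fixed in advance.

\paragraph{Pilot weights.}
Draw $m=Sn$ samples from $P$, for an integer $S=S(q,\gamma)$ chosen below. Let $m_i$ be the number of occurrences of $i$. Define
\[
x_i=\Big(\frac{m_i+1}m\Big)^{q-1}\le m^{1-q},\qquad
\Delta^2=\sum_i\big(p_i^{q-1/2}-x_i\sqrt{p_i}\big)^2 .
\]
Fix $i$ with $p_i>0$, and put $y=mp_i$ and $u=y/(m_i+1)$. Since $0<1-q<\frac12$, the $i$-th term of $\Delta^2$ is
\[
p_i^{2q-1}(1-u^{1-q})^2\le p_i^{2q-1}(1-\sqrt u)^2 .
\]
The binomial law gives $\E u\le1$. Jensen's inequality gives $\E\sqrt u\ge\sqrt{y/(y+1)}\ge y/(y+1)$. So the term has expectation at most $2p_i^{2q-1}/(y+1)\le2m^{1-2q}$. Summing,
\[
\E\Delta^2\le2S^{1-2q}n^{2-2q}.
\]
By Lemma~\ref{lem:sigma} and Markov's inequality, we can choose $S$ so that $\Delta\le\gamma^2\sigma$ with probability at least $1-\gamma$. Assume this event, and decompose
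\[
F_q=q\,\E_Px+F^{\mathrm{rem}},\qquad F^{\mathrm{rem}}=\sum_i(p_i^q-qx_ip_i).
\]

\paragraph{The remainder.}
Take $g$ from Lemma~\ref{lem:approx} with $\Omega=(3Cn/(\gamma\eta))^{1/r}$. Let
\[
g_i(z)=g(z)+2qx_i\omega_0^{-2}\cos(\omega_0z).
\]
As $\omega_0\to0$, the function $2\omega_0^{-2}(\cos(\omega_0z)-1)$ tends to $-z^2$ in $C^1[0,1]$. We can therefore choose $\omega_0\le1$ so that $\sum_ig_i(\sqrt{p_i})$ equals $F^{\mathrm{rem}}$ up to a known constant and an error of at most $2\gamma\eta/3$, and so that
\[
\Big(\sum_ig_i'(\sqrt{p_i})^2\Big)^{1/2}\le\Gamma:=r\gamma^2\sigma+2C\sqrt n\,\Omega^{1-r}.
\]
The added term is an $(\omega_0,2m^{1-q}\omega_0^{-2})$-cosine sum. List it as the first band and shift the other indices by one. Apply Theorem~\ref{thm:cos} with error $\gamma\eta/3$ and failure probability $\gamma$. The new band costs $O_\gamma(\sqrt{nA})$ queries, and the other bands are bounded as in Section~\ref{sec:upper}. We obtain $F^{\mathrm{rem}}$ within $\gamma\eta$ using
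\[
O\Big(\gamma\ln\frac1\gamma\cdot\frac\sigma\eta\Big)+O_\gamma\big(M+\sqrt{nA}\big)
\]
queries, where the first implicit constant does not depend on $\gamma$.

\paragraph{The linear part.}
By the triangle inequality, $\sqrt{\Var_Px}\le\sigma+\Delta\le\bar\sigma:=(1+\gamma^2)\sigma$. The entries of $x/\bar\sigma$ are bounded in terms of $q$ and $\gamma$. Apply Lemma~\ref{lem:mean} to $x/\bar\sigma$, with error $(1-\gamma)\eta/(q\bar\sigma)$ and failure probability $\delta-2\gamma$. This estimates $q\,\E_Px$ within $(1-\gamma)\eta$.

\paragraph{Total cost.}
The sum of the two estimates is within $\eta$ of $F_q$ with probability at least $1-\delta$. Since $\sigma/\eta=\Theta(A)$, the hypothesis $M=o(A)$ and \eqref{eq:regime} give
\[
\limsup\frac{\eta\,Q_q}{r\sigma}\le\frac{1+\gamma^2}{1-\gamma}\,c_{\delta-2\gamma}+O\Big(\gamma\ln\frac1\gamma\Big).
\]
The right side tends to $c_\delta$ as $\gamma\to0$.
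\end{proof}

\subsection{Optimality of the constant}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
Fix $0<\gamma<1$. Let $P$ attain $\sigma$, and put $z_i=\sqrt{p_i}$ and $f(u)=\sum_i|u_i|^r$. The component of $\nabla f(z)$ orthogonal to $z$ has norm $r\sqrt{F_{2q-1}-F_q^2}=r\sigma$. Let $v$ be its unit direction, and let $z_\theta=z\cos\theta+v\sin\theta$.

The map $t\mapsto\sgn(t)|t|^{r-1}$ is H\"older continuous with exponent $r-1$. By concavity,
\[
\|\nabla f(z_\theta)-\nabla f(z)\|=O(n^{1-q}|\theta|^{r-1}).
\]
Also $\|\nabla f(z)\|\le rn^{1-q}$. By Lemma~\ref{lem:sigma}, there is then $\theta_0>0$, depending only on $q$ and $\gamma$, such that
\[
\frac d{d\theta}f(z_\theta)\ge(1-\gamma)r\sigma\qquad\text{for }|\theta|\le\theta_0 .
\]
So the values $\theta\in[-\theta_0,\theta_0]$ for which a given output is correct lie in an interval of half-length $h=\eta/((1-\gamma)r\sigma)$. By \eqref{eq:regime}, $h\to0$.

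Use the oracles
\[
U(\theta)=\exp\big(\theta(\ket{\psi_v}\bra{\psi_z}-\ket{\psi_z}\bra{\psi_v})\big)\,U_z ,
\]
which prepare $\ket{\psi_{z_\theta}}$. Their entries are trigonometric polynomials of degree at most one. For a $Q$-query estimator, the final amplitude $a_x(\theta)$ of each basis state $x$ thus has degree at most $Q$. Moreover, $\sum_x|a_x(\theta)|^2=1$ for all real $\theta$. Let $I_x$ be the interval of half-length $h$ associated with the output for $x$.

Choose a unit vector $w\in L^2(\R)$ with $\int_{-\theta_0}^{\theta_0}|w|^2\ge1-\gamma$ whose Fourier transform is supported in $[-K,K]$, where $K=K(q,\gamma)$. The Fourier transform of $wa_x$ is supported in $[-Q-K,Q+K]$. By correctness of the estimator, and by translating and rescaling in the definition of $\mathcal C$,
\[
(1-\gamma)(1-\delta)\le\sum_x\int_{I_x}|wa_x|^2\le\mathcal C\big((Q+K)h\big)\sum_x\int_\R|wa_x|^2=\mathcal C\big((Q+K)h\big).
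\]
Since $Kh\to0$, we conclude that
\[
\liminf\frac{\eta\,Q_q}{r\sigma}\ge(1-\gamma)\,\mathcal C^{-1}\big((1-\gamma)(1-\delta)\big).
\]
The right side tends to $c_\delta$ as $\gamma\to0$.
\end{proof}

\section{Discussion}

For each fixed $0<q<1$, the query complexity of Tsallis entropy estimation is
\[
\Theta\big(M\sqrt L+L\max\{A,M/\sqrt n\}\big).
\]
The two terms respond differently to confidence. The second is already forced by a one-parameter family of inputs, and it grows linearly in $L$, as in phase estimation. The first comes from many small probabilities that vary independently, and it grows only as $\sqrt L$.

Our results have three limitations. They count queries only, and we have not optimized gates or memory. The constants in Theorem~\ref{thm:main} are not uniform as $q$ approaches $0$ or $1$. Finally, we have not found the leading constant for $q\le\frac12$, for $M=\Omega(A)$, or for vanishing $\delta$. It would also be interesting to extend the $\sqrt L$ dependence to entropies of density matrices, where the analogues of the operators $H_i$ no longer commute.

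\section*{Declaration of AI Use}

The results and the text of this paper were produced by an AI language model.

\end{document}
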